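# How slowly can the structural intensity grow at a singularity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot's structural intensity adds up the positions of the wavelet modulus maxima across scales and ignores their amplitudes. It is known to diverge at the end of a maxima line that stays in a cone, but a singularity need not have such a line. We ask whether the intensity can then miss the singularity, and answer the question for noise-free signals in $L^2(\mathbb R)$ analysed with the $r$-th derivative of $e^{-x^2/2}$. Suppose that the wavelet coefficients are $O(s^{h+1/2})$ near $x_0$ and reach $s^{\alpha+1/2+o(1)}$ along a sequence in a cone at $x_0$, where $-1/2\le h\le\alpha<r$. Then the intensity $G_\epsilon$ collected above scale $\epsilon$ satisfies
$$\limsup_{\epsilon\to0}\frac{G_\epsilon(x_0)}{\sqrt{\log(1/\epsilon)}}\ \ge\ \sqrt{r-h}-\sqrt{\alpha-h}.$$
For every such $h$ and $\alpha$ there is a signal for which equality holds.

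**Mathematics Subject Classification.** 42C40, 35K05, 31A05.

## 1. Introduction

Singularities of a signal are commonly located by following the modulus maxima of its wavelet transform towards fine scales. To make this automatic, Bigot [1] introduced the *structural intensity*, which places a bump of width $s$ at every maximum found at scale $s$ and integrates over scales. Its peaks serve as landmarks. The method therefore relies on every singularity producing a peak.

Two results support this. Mallat and Hwang [9] proved, under conditions on the wavelet, that a singularity is the limit of some sequence of maxima. Their theorem says neither how many maxima there are nor how close they come to the singularity relative to their scale, so it gives no lower bound on the intensity at that point. Proposition 2.1 of [1] shows that the intensity diverges at the end of a maxima line contained in a cone. The existence of such a line is an assumption in [1].

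For Gaussian wavelets the transform solves the heat equation [13], and the question becomes whether a solution that decays must oscillate near a given point. The classical statement of this kind is the Sturm–Hurwitz theorem. It was extended to Fourier integrals by Logan [7] and by Eremenko and Novikov [3], and quantified by Steinerberger [12] and Jiang [6]. These results count sign changes of a single function, over a whole interval or asymptotically on the line. The recent estimates for parabolic nodal sets [4, 5] bound their size from above. For planar harmonic functions, growth is controlled by sign changes on a circle, by a theorem going back to Gelfond (see Nazarov, Polterovich and Sodin [10]). We know of no corresponding pointwise result across scales for wavelet maxima.

In this paper we prove one, with the best constant. If a singularity of order less than $r$ is visible in a cone, the intensity at that point is infinite. Its slowest possible growth is of order $\sqrt{\log(1/\epsilon)}$, whereas a line in a cone gives $\log(1/\epsilon)$. In particular, the line assumed in [1] need not exist. The constant comes from an extremal problem for superharmonic functions in a strip.

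Section 2 fixes the notation. Section 3 states the lower bound and its optimality, and explains the constant. Section 4 discusses the scope of the results. The proofs are in the appendix.

## 2. Wavelet maxima and their structural intensity

### 2.1. Gaussian wavelets and the heat equation

Let $r\ge1$, $\theta(x)=e^{-x^2/2}$ and $\psi=(-1)^r\theta^{(r)}$. For a nonzero real $f\in L^2(\mathbb R)$ put
$$W_sf(x)=s^{-1/2}\int f(u)\,\psi\Big(\frac{u-x}{s}\Big)du .$$
Let $p_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$ and $w(x,t)=\partial_x^r(f*p_t)(x)$. Then $w_t=w_{xx}$ and
$$W_sf(x)=\sqrt{2\pi}\,s^{r+1/2}\,w(x,s^2/2).$$
A *modulus maximum* at scale $s$ is a local maximum of $|W_sf|$. By analyticity these points form a discrete set $\mathcal M_s$.

We recall two facts from [8, Ths. 6.3 and 6.4], for noninteger $0<\alpha<r$. The signal is uniformly Lipschitz $\alpha$ when $|W_sf|\le Cs^{\alpha+1/2}$ everywhere. If it is Lipschitz $\alpha$ at $x_0$, then $|W_sf(x_0)|\le Cs^{\alpha+1/2}$.

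### 2.2. The structural intensity

The non-weighted structural intensity of [1], restricted to the scales in $[\epsilon,1]$, is
$$G_\epsilon(x)=\int_\epsilon^1\sum_{m\in\mathcal M_s}\theta\Big(\frac{x-m}{s}\Big)\frac{ds}{s}.$$
We keep the normalization $\theta(0)=1$. A maxima line with $|m(s)-x_0|\le Ks$ contributes at least $\theta(K)\log(1/\epsilon)-O(1)$ to $G_\epsilon(x_0)$.

## 3. Growth of the structural intensity at a singularity

### 3.1. Singularities that are visible in a cone

Fix $x_0\in\mathbb R$ and $-1/2\le h\le\alpha<r$.

**Assumption 3.1.** *There is a constant $C$ such that $|W_sf(x)|\le Cs^{h+1/2}$ for all $s\le1$ and all $x$ in a neighbourhood of $x_0$.*

**Assumption 3.2.** *There are scales $s_j\to0$ and points $x_j$ such that*
$$|x_j-x_0|=o\big(s_j\sqrt{\log(1/s_j)}\big),\qquad |W_{s_j}f(x_j)|\ge s_j^{\alpha+1/2+o(1)} .$$

Every $f\in L^2(\mathbb R)$ satisfies Assumption 3.1 with $h=-1/2$. Assumption 3.2 allows any sequence in a cone $|x-x_0|\le Ks$. Compared with the corresponding assumption of [1], it asks only for a sequence of scales, and the $x_j$ need not be maxima. The singularity need not be isolated.

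### 3.2. The lower bound

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2,*
$$\limsup_{\epsilon\to0}\frac{G_\epsilon(x_0)}{\sqrt{\log(1/\epsilon)}}\ \ge\ \sqrt{r-h}-\sqrt{\alpha-h}. \tag{3.1}$$

If Assumption 3.1 holds for every $h<\alpha$, as it does for a cusp, this reads
$$\limsup_{\epsilon\to0}\frac{G_\epsilon(x_0)^2}{\log(1/\epsilon)}\ge r-\alpha .$$
Taking $h=-1/2$ instead gives a pointwise counterpart of the Mallat–Hwang theorem, in which the positions of the maxima control the amplitudes.

**Corollary 3.1.** *Let $f\in L^2(\mathbb R)$. If $G_\epsilon(x_0)=o(\sqrt{\log(1/\epsilon)})$, and in particular if $G_\epsilon(x_0)$ stays bounded, then for all $K,\delta>0$*
$$\sup_{|x-x_0|\le Ks}|W_sf(x)|=O(s^{r+1/2-\delta})\qquad(s\to0).$$

### 3.3. Optimality

**Proposition 3.2.** *For all $-1/2\le h\le\alpha<r$ there is an $f\in L^2(\mathbb R)$ that satisfies Assumptions 3.1 and 3.2 at $x_0=0$ and gives equality in (3.1).*

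*If $h=\alpha>0$, this signal has Lipschitz regularity $\alpha$ at $0$, is $C^r$ elsewhere, and satisfies $|f^{(r)}(x)|\le C|x|^{\alpha-r}$.*

The last signal satisfies Assumptions 3.1 and 3.3 of [1], which describe an isolated nonoscillating singularity. Yet by Section 2.2 no maxima line converges to $0$ inside any cone.

### 3.4. Where the constant comes from

The following argument is only formal. In the variables $s=e^\tau$, $x=x_0+ys$, the function
$$v(y,\tau)=w(x_0+ye^\tau,e^{2\tau}/2)\qquad\text{solves}\qquad v_\tau=v_{yy}+yv_y. \tag{3.2}$$
Let $e^M$ bound $|v|$ on the scales considered, and put $V=M-\log|v|$. Where $v$ decays at a large rate $V'$, it has at least $\sqrt{V'}/\pi$ maxima per unit length. Hence $G_\epsilon(x_0)$ should be at least $\sqrt{2/\pi}\int\sqrt{V'_+}\,d\tau$.

This integral would be small if all the decay happened in a very short time. But $V$ extends to a positive superharmonic function in the strip $|\operatorname{Im}\tau|<\pi/4$, and this forces $\int\sqrt{V'_+}$ to be at least $\sqrt{\pi/2}$ times the increase of $\sqrt V$. With $L=\log(1/\epsilon)$, the function $V$ rises from $(\alpha-h)L$ to $(r-h)L$, which gives (3.1).

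The main difficulty is that the decay may be spread over about $L$ octaves, while only $O(\sqrt L)$ maxima are available in total. Most of the proof shows that slow decay cannot be obtained more cheaply than fast decay.

## 4. Some extensions and related problems

The restriction $\alpha<r$ is necessary. If $f^{(r)}$ equals $\operatorname{sign}(x)$ near $0$, the proof of Proposition 3.2 shows that $G_\epsilon(0)$ stays bounded. The upper limit in (3.1) cannot be replaced by a lower limit, since the lower limit is zero for the signals constructed there.

The height of a peak is a poor guide to its origin. A smooth landmark at the end of a vertical line gives a peak of order $\log(1/\epsilon)$, and a true singularity may give a much lower one. This supports the use of amplitudes as weights, recommended in [1].

We have not treated noise, nor chirps whose large coefficients lie outside the region of Assumption 3.2. Our proofs use the heat equation throughout, and we do not know the answer for spline wavelets.

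## Appendix

We take $x_0=0$ and write $a=\alpha-h$, $b=r-h$. A *temperature* is a real solution of $u_t=u_{xx}$, and $\|\cdot\|_I$ is the supremum norm on $I$. For the potential theory used below, see [11].

Between two zeros of a function lies a modulus maximum. A function without modulus maxima on an interval is monotone or of constant sign there, and its modulus first decreases and then increases.

We use two standard facts, consequences of the maximum principle and of the two-constants theorem.

**(F1)** Let $B\ge2$. If two temperatures are bounded by $e^B$ on $[x-10d,x+10d]\times[t,t+4d^2/B]$ and agree at time $t$, then at $x$ they differ by at most $e^{-B}$ during that time interval.

**(F2)** Let $q$ be holomorphic with $|q|\le e^B$ within distance $\eta$ of a real interval $J$ of length $\eta$. Then $\log^+|q|\le\log^+\|q\|_J+CB\sqrt{\delta/\eta}$ within distance $\delta\le\eta$ of $J$. By Cauchy's estimate, $\|q'\|_J\le CB^2\eta^{-1}\max(1,\|q\|_J)$ when $B\ge1$.

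### A.1. Five lemmas

**Lemma 1.** *Let $3/4\le\omega\le\pi/4$. Let $V$ be continuous and superharmonic in $|\operatorname{Im}\zeta|<\omega$, with $V(\bar\zeta)=V(\zeta)$ and $0<m\le V\le M$. Suppose that on $\mathbb R$ it is nondecreasing and locally Lipschitz, with limits $V_\pm$. For $\Lambda>0$, let $E$ be the set of real $\tau$ such that $V(\tau+\zeta)\ge V(\tau)-\Lambda|\zeta|$ for all $|\zeta|\le\omega/2$. Then, with $C_0$ absolute,*
$$\int_E\min\Big(\sqrt{V'},\frac{V'}{\sqrt m}\Big)d\tau\ge\sqrt{2\omega}\,\big(\sqrt{V_+}-\sqrt{V_-}\big)-\frac{C_0M}{\sqrt\Lambda}.$$

*Proof.* Write $\zeta=\tau+i\sigma$. Let $U$ be the bounded harmonic function in $0<\sigma<\omega$ equal to $V$ on $\mathbb R$ and to $0$ on the top. Put $F=U_\tau-iU_\sigma$. Then $\operatorname{Re}F=P_\sigma*V'\ge0$, where $P_\sigma$ is the Poisson kernel of this strip.

The even extension of $U-m(1-\sigma/\omega)$ lies below $V-m$ and equals it on $\mathbb R$. It is therefore superharmonic, and is the Green potential of a positive measure on $\mathbb R$. The Green function $\log|\coth(\pi(\zeta-\tau')/4\omega)|$ decreases in $|\sigma|$. Hence $\operatorname{Im}F\ge m/\omega$.

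Write $\sqrt{2iF}=H+iH^*$, where
$$H=\sqrt{|F|-\operatorname{Im}F},\qquad H^*=\sqrt{|F|+\operatorname{Im}F},\qquad HH^*=\operatorname{Re}F .$$
Since $H^*\ge\max(H,\sqrt m)$, the harmonic function $H$ is the Poisson integral of its values on $\mathbb R$, and there $H\le\min(\sqrt{V'},V'/\sqrt m)$. Also $H=0$ on the top, and $F\to iV_\pm/\omega$ as $\tau\to\pm\infty$. Apply Cauchy's theorem on long rectangles between the heights $\sigma$ and $\omega$, and let $\sigma\to0$. This gives
$$\int_{\mathbb R}H\,d\tau=\sqrt{2\omega}\,\big(\sqrt{V_+}-\sqrt{V_-}\big). \tag{A.1}$$

We may assume $H\not\equiv0$. As $P_\sigma$ is even and decreasing, $H^*=(P_\sigma*V')/(P_\sigma*H)$ is at most the centred maximal function of $V'd\tau$ relative to $H\,d\tau$. By the weak-type inequality, outside a set of $H\,d\tau$-measure $2M/\sqrt{c\Lambda}$ we have $|F(\tau+i\sigma)|\le c\Lambda$ for all $\sigma$.

Take such a $\tau$, and $\zeta=\xi+i\sigma$ with $\sigma\ge0$ and $\rho=|\zeta|\le\omega/2$. Monotonicity in $\sigma$, and Harnack's inequality for $\operatorname{Re}F$ at height $\rho$, give
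$$V(\tau+\zeta)\ge U(\tau+\xi+i\rho)\ge V(\tau)-Cc\Lambda\rho .$$
So $\tau\in E$ if $c$ is a small absolute constant. ∎

The next lemma uses the device of Hurwitz and Gelfond, which is to multiply by a polynomial with the same sign changes (see [3, 10]).

**Lemma 2.** *Let $B\ge2$, $1/B\le\Delta\le3/B$ and $0<\eta\le1$, and let $1\le N\le B$ be an integer. Let $u$ be a temperature with $|u|\le e^B$ on $[-20,20]\times[-1/B,\Delta]$, such that $u(\cdot,0)$ has fewer than $N$ sign changes in $[-10,10]$. Then, for $x_1\in[-1,1]$ and every interval $I\subset[-1,1]$ of length $\eta$,*
$$\log^+|u(x_1,0)|\le\log^+\|u(\cdot,\Delta)\|_I+B\big(\operatorname{dist}(x_1,I)+\eta\big)^2+CN\log\frac{2B}{\eta N}.$$

*Proof.* Let $\bar u$ be the heat flow of $u(\cdot,-1/B)\mathbf 1_{[-20,20]}$. By (F1), $|u-\bar u|\le1$ on $[-10,10]$. For $t\ge0$ it is entire, with $|\bar u(z,t)|\le\exp(B+B(\operatorname{Im}z)^2/4)$.

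Let $P$ be the monic polynomial, of degree $n<N$, whose roots are the sign changes. Put $q=\bar u(\cdot,0)P$ and $\delta=\eta(N/B)^2$. Let $J\subset[-1,1]$ be an interval of length $\eta$ containing $x_1$, and let $x_2$ be the point of $I$ nearest to $x_1$.

The mean of $\log|P|$ on the circle $|z-x_1|=\delta$ is at least $n\log\delta$. The sub-mean inequality and (F2) therefore give
$$|\bar u(x_1,0)|\le(C/\delta)^N\max(1,\|q\|_J),\qquad \|q\|_J\le2+CB^2\eta^{-1}\int_J|q| .$$
On $J$ we have $p_\Delta(x-x_2)\ge c\exp(-B(\operatorname{dist}(x_1,I)+\eta)^2)$. Since $u(\cdot,0)P$ has constant sign on $[-10,10]$, and the Gaussian tail beyond this interval contributes at most $C^N$,
$$\int_J|q|\,p_\Delta(x-x_2)\,dx\le\Big|\int_{\mathbb R}q\,p_\Delta(x-x_2)\,dx\Big|+C^N .$$
By Parseval's identity for Hermite polynomials, the last integral equals
$$\sum_{j\le n}\frac{(2\Delta)^j}{j!}\,(P*p_\Delta)^{(j)}(x_2)\,\partial_x^j\bar u(x_2,\Delta).$$
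Cauchy's estimate gives $|(P*p_\Delta)^{(j)}(x_2)|\le j!\,C^N$. Together with (F2) it gives
$$|\partial_x^j\bar u(x_2,\Delta)|\le j!\,\delta^{-j}C^N\max(1,\|\bar u(\cdot,\Delta)\|_I).$$
As $j\Delta\le3$, the sum is at most $(C/\delta)^N\max(1,\|\bar u(\cdot,\Delta)\|_I)$. Finally, $\log(1/\delta)\le2\log(B/\eta N)$ and $\log(B/\eta)\le N\log(2B/\eta N)$. ∎

**Lemma 3.** *Let $\chi\in W^{2,\infty}(\mathbb R)$ be a probability density supported in $[0,\rho]$, with $\chi''\ge-\lambda\chi$. Put $\ell(u)=\max_\pm|\int u(\pm x)\chi(x)\,dx|$. If $u$ is monotone or of constant sign on $[-\rho,\rho]$, and $\ell(u)=\int u\chi$, then $\int u\chi''\ge-2\lambda\ell(u)$.*

*Proof.* If $u$ is nonnegative or nondecreasing, then $u\ge-\ell(u)$ on $[0,\rho]$. In the other cases $u=\ell(u)$ on the support of $\chi$. Hence $\int u\chi''=\int(u+\ell(u))\chi''\ge-2\lambda\ell(u)$. ∎

We now prove a Harnack inequality for temperatures that rarely have modulus maxima. The iteration is in the manner of Domar [2].

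**Lemma 4.** *Let $R\ge1$, $0<\eta\le1$ and $B_1\ge2$. Let $u$ be a temperature with $|u|\le e^{B_1}$ on $[-R-1,R+1]\times[-3,2]$, and let $N(t)$ be its number of modulus maxima in $[-R-1,R+1]$ at time $t$. Assume that*

- *$\int_{-3}^2N(t)\,dt\le B_1^{-1/20}$;*
- *for each $t\in[0,2]$ with $N(t)=0$, we have $|u(\cdot,t)|\le1$ on some interval $I_t\subset[-R,R]$ of length $\eta$.*

*Then $\log|u|\le C_R\log^{50}(3/\eta)$ on $[-R,R]\times[-2,1]$.*

*Proof.* Constants may depend on $R$. Put $\Omega_\delta=[-R-\delta,R+\delta]\times[-2-\delta,1+\delta]$. Let $C_R\log^{50}(3/\eta)\le B\le B_1$, $d=B^{-0.01}$ and $100d\le\delta\le1$. We show that
$$|u|\le e^B\text{ on }\Omega_\delta\quad\Longrightarrow\quad|u|\le e^{B/2}\text{ on }\Omega_{\delta-100d}.$$
The lemma follows by halving $B$ repeatedly, since the margins $100d$ add up to less than $1$ when $C_R$ is large.

Fix $(x^*,t^*)\in\Omega_{\delta-100d}$ and put $\Delta=d^2/B=B^{-1.02}$. For $i\ge0$ choose $t_i\in[t^*+(2i-2)\Delta,\,t^*+(2i-1)\Delta]$ such that $N_i=N(t_i)$ is at most the mean of $N$ on that interval. Then $\sum N_i\le B^{0.97}$. Hence there is an $m$ with $N_m=0$ and $d\le t_m-\max(t^*,0)\le2d$.

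Let $\rho=R+\delta-50d$, $I=[-\rho,\rho]$ and $S_i=\log^+\|u(\cdot,t_i)\|_I$. Lemma 2, rescaled by $d$, gives
$$\log^+|u(x,t_i)|\le\log^+\|u(\cdot,t_{i+1})\|_{I'}+C(N_i+1)\log(B/\eta) \tag{A.2}$$
whenever $x\in I$ and $I'\subset I$ is an interval of length $\min(\eta,1/B)$ within distance $B^{-0.51}$ of $x$. Any point of $I$ is joined to $I_{t_m}$ by $n=\lceil CB^{0.51}\rceil<m$ such steps. So $S_{m-n}\le CB^{0.97}\log(B/\eta)$.

We claim that
$$N_i=\dots=N_{j-1}=0\quad\Longrightarrow\quad S_i\le S_j+C\log B. \tag{A.3}$$
Use $\ell$ with $\chi=(2/\rho)\sin^2(\pi x/\rho)$ on $[0,\rho]$, and write $\ell_k=\ell(u(\cdot,t_k))$. For $i\le k<j$, extend $u(\cdot,t_k)$ by constants outside $[-\rho-10d,\rho+10d]$. The heat flow of this extension stays monotone or of constant sign, so by Lemma 3 it satisfies $\ell'\ge-C\ell$ almost everywhere. By (F1),
$$\ell_{k+1}+e^{-B}\ge e^{-C(t_{k+1}-t_k)}\ell_k .$$
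There are $O(B^{1.02})$ steps, so $\ell_i\le C(\ell_j+1)\le Ce^{S_j}$.

To compare $\ell_i$ with $S_i$, we may assume by symmetry that $u(\rho,t_i)=e^{S_i}\ge10$. Then $u(\cdot,t_i)$ is nonnegative or nondecreasing, so it is at least $-\ell_i$ on $[0,\rho]$. Approximate it near $\rho$ by an entire function, as in Lemma 2, and apply (F2). This shows that $u(\cdot,t_i)\ge e^{S_i}/2$ on $[\rho-cB^{-3},\rho]$. Hence $2\ell_i\ge\int(u+\ell_i)\chi\ge B^{-C}e^{S_i}$, which proves (A.3).

Now apply (A.2) at the indices with $N_i\ge1$, and (A.3) on the runs between them. We obtain $S_0\le CB^{0.97}\log(B/\eta)\le B/2-1$. By (F1), $|u(x^*,t^*)|\le e^{S_0}+1\le e^{B/2}$. ∎

The last lemma gives the exact density of sign changes forced by exponential decay. As in [3, 7], we follow the argument of an analytic signal.

**Lemma 5.** *Let $\lambda>0$ and $\mu\in\mathbb R$. Consider a sequence of numbers $X\to\infty$ and temperatures $u$ such that*

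- *$\log|u|\le C(|x|+|t|+X)$ for $x\in\mathbb R$ and $|t|\le X^{3/2}$;*
- *for each fixed $R$, $\log|u|\le\mu x-\lambda t+o(X)$ for $|x|,|t|\le RX$;*
- *$|u(0,0)|+|u_x(0,0)|\ge e^{-o(X)}$.*

*Let $\kappa$ be large and fixed. Then eventually, for all $t\in[-X/\kappa,-X/2\kappa]$, the function $u(\cdot,t)$ has at least $(2\sqrt\lambda/\pi-C'/\kappa)X$ sign changes in $|x|\le(1-1/\kappa)X$. The constant $C'$ does not depend on $\kappa$.*

*Proof.* Replace $u$ by $e^{-\mu x+\mu^2t}u(x-2\mu t,t)$. This moves the sign changes by $O(X/\kappa)$ and reduces us to $\mu=0$, with $\lambda$ replaced by $k^2=\lambda+\mu^2$.

Fix $t$, and put $S=\kappa X$ and $U(x)=u(x,t)e^{-x^2/4S}$. Then
$$\hat U(\xi)=\sqrt{4\pi S}\,e^{-S\xi^2}u(-2iS\xi,t+S).$$
Representing $u$ by the heat kernel from time $t+S-T$, with $0<T\le2S$, gives
$$|u(iy,t+S)|\le\exp\big(y^2/4T-k^2(t+S-T)+o(X)\big).$$
With $T=\min(S|\xi|/k,2S)$ we obtain $|\hat U(\xi)|\le\exp(-S(|\xi|-k)^2/2+CX/\kappa)$. Hence $U=\operatorname{Re}(e^{ikx}g)$, where
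$$g(z)=\frac1\pi\int_0^\infty\hat U(\xi)e^{i(\xi-k)z}\,d\xi,\qquad |g(z)|\le e^{CX/\kappa}\quad(|z|\le10X).$$

There is an $x_1\in[-X,X]$ with $|U(x_1)|\ge e^{-X/\kappa}$. Otherwise $|u(\cdot,t)|\le e^{-3X/4\kappa}$ on $[-X,X]$. Propagating this to time $0$, where the tail contributes $e^{CX-\kappa X/4}$, would contradict the third hypothesis.

By Jensen's formula at $x_1$, the entire function equal to $\operatorname{Re}(g(x)/g(x_1))$ on $\mathbb R$ has at most $CX/\kappa$ zeros in $[-X,X]$. On an interval $I$ free of these zeros, $\arg g$ varies by less than $\pi$. So $U$ has at least $k|I|/\pi-2$ sign changes in $I$. Summing over the intervals proves the lemma. ∎

### A.2. Proof of Proposition 3.1

Put $L=\log(1/s_j)$ and $\log(1/\epsilon)=L+2L^{2/3}$. We prove that $G_\epsilon(0)\ge(\sqrt b-\sqrt a-o(1))\sqrt L$, and may assume that $G_\epsilon(0)\le\sqrt{bL}$.

Let $v$ be as in (3.2). Let $\gamma$ be the measure in the $(y,\tau)$-plane obtained by counting the modulus maxima of $v(\cdot,\tau)$ and integrating in $\tau\in[\log\epsilon,0]$. Then $G_\epsilon(0)=\int\theta(y)\,d\gamma$, and for every fixed $K'$
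$$\gamma(|y|\le K')\le C_{K'}\sqrt L. \tag{A.4}$$

Fix $\omega\in(3/4,\pi/4)$, $K,A\ge1$ and $\delta>0$. Constants may depend on these and on $f$. Put $\phi=\log\max(1,|v|,|v_y|)$. For real $y$ and $\tau\ge-3L$ we have $\phi\le CL$, because $f\in L^2$.

For $|\operatorname{Im}\zeta|\le\omega$ and $\operatorname{Re}\zeta\le0$, represent $w$ at the complex time $t=e^{2\zeta}/2$ by the heat kernel from time $\operatorname{Re}t/2$. Assumption 3.1 gives
$$\phi(y,\zeta)\le b\,|\operatorname{Re}\zeta|+C(1+y^2). \tag{A.5}$$
For $\operatorname{Re}\zeta\ge-3$ we have $|v|+|v_y|\le Ce^{Cy^2}\|f\|_2$. Multiplying $f$ by a constant, we may assume that $|v|,|v_y|<1$ there when $|y|\le K$.

For $|y|\le K$ define the envelope
$$\Phi_y(\zeta)=\sup_{\tau'\ge0}\phi(y,\zeta+\tau').$$
It is continuous, subharmonic and nonincreasing on horizontal lines. Let $E$ be the compact set of points $p=(y,\tau)$, with $|y|\le K$ and $-L-L^{2/3}\le\tau\le-3$, at which
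$$\max(|v|,|v_y|)=e^{\Phi_y(\tau)}\qquad\text{and}\qquad\Phi_y(\tau+\zeta)\le\Phi_y(\tau)+AL|\zeta|\quad(|\zeta|\le3/8).$$
We write $\Phi(p)=\Phi_y(\tau)$, and $E_y$ for the sections of $E$. Where the first condition fails, $\Phi_y'=0$ almost everywhere.

**Step 1. Propagation in $y$.** Let $|y|\le K$, $\tau\ge-2L$ and $Z\ge0$. Suppose that $\phi(y,\tau+\zeta)\le Z+CL|\zeta|$ for $|\zeta|\le1/4$. We claim that
$$\phi(y',\tau)\le Z+C\big(\sqrt L\,|y'-y|+\log L\big)\qquad(y'\in\mathbb R). \tag{A.6}$$
Only $|y'-y|\le\sqrt L$ needs proof. Put $n_0=\lceil L\rceil$, $\Lambda=C_1L$ with $C_1$ large, and
$$\mathcal N(y')=\max_{0\le n\le n_0}\Lambda^{-n}\big(|\partial_\tau^nv|+\Lambda^{-1/2}|\partial_\tau^nv_y|\big)(y',\tau).$$
Cauchy's estimate on circles of radius $n/8L$ gives $\mathcal N(y)\le2e^Z$. By (A.5), $|\partial_\tau^{n_0+1}v(y',\tau)|\le\Lambda^{n_0+1}$. Equation (3.2) then gives $|\mathcal N'|\le C\sqrt L(\mathcal N+1)$, and (A.6) follows from Gronwall's lemma.

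By the monotonicity of $\Phi_y$, it follows that for $p=(y,\tau)\in E$, $\tau'\ge\tau-1/8$ and $y'\in\mathbb R$,
$$\phi(y',\tau')\le\Phi(p)+C\big(\sqrt L\,|y'-y|+L(\tau-\tau')_++\log L\big). \tag{A.7}$$

Next take $Z=\Phi_y(-L-1)$. By (A.5) and the two-constants theorem in half-discs, the hypothesis of (A.6) holds at $\tau=-L$. Taking $y'=x_j/s_j=o(\sqrt L)$ and using Assumption 3.2, we get, uniformly in $|y|\le K$,
$$\Phi_y(-L-1)\ge(b-a-o(1))L. \tag{A.8}$$

**Step 2. The potential-theoretic bound.** We show that, uniformly in $|y|\le K$,
$$\int_{E_y}\min\Big(\sqrt{|\Phi_y'|},\frac{|\Phi_y'|}{\sqrt{\delta L}}\Big)d\tau\ge(c_1-o(1))\sqrt L, \tag{A.9}$$
where
$$c_1=\sqrt{2\omega}\,\big(\sqrt{b+2\delta}-\sqrt{a+2\delta}\big)-C_0(b+2\delta)/\sqrt A .$$

Put $m=\delta L$, $M=(b+2\delta)L$ and $V=M-\Phi_y$. By (A.5), $V\ge3m/2$ for $\operatorname{Re}\zeta\ge\log\epsilon$. To apply Lemma 1 we must modify $V$ on the left.

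Choose $[\tau_0,\tau_2]\subset[-L-L^{2/3},-L-1]$ of length $L^{1/3}$ on which $V$ increases by $O(L^{2/3})$, and let $\tau_1$ be its midpoint. Put $\nu=\pi/2\omega$ and $a_1=V(\tau_0)-m$. The minimum principle in the two half-strips gives, for $\tau\ge\tau_0$,
$$V(\tau+i\sigma)\ge m+a_1(1-|\sigma|/\omega)-a_1e^{-\nu(\tau-\tau_0)}\cos\nu\sigma .$$
Hence, near the line $\tau=\tau_1$, $V$ exceeds the superharmonic function
$$V_0=m+(a_1-4)(1-|\sigma|/\omega)+e^{\nu(\tau-\tau_1)}\cos\nu\sigma .$$
Let $V_1=V_0$ to the left of that line, and $V_1=\min(V,V_0)$ to its right.

The function $V_1$ satisfies the hypotheses of Lemma 1. It equals $V$ on $[\tau_2,\infty)$ and increases by only $O(L^{2/3})$ before $\tau_2$, so that part of the integral is $o(\sqrt L)$. Its limits are $M$ and, by (A.8), at most $(a+2\delta+o(1))L$. Since $V\ge V_1$ to the right of $\tau_1$, Lemma 1 with $\Lambda=AL$ gives (A.9).

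**Step 3. Slow decay is negligible.** Put $X=L^{1/5}$ and $D^*=\log^{60}L$. Divide the $\tau$-axis into intervals $J_i$ of length $X/L$, and let $D_i(y)=\int_{E_y\cap J_i}|\Phi_y'|$. We claim that
$$\int_{-K}^K\sum_i\min(D_i(y),D^*)\,dy=o(L). \tag{A.10}$$

For each $y$, merge consecutive intervals into groups $J$ on which the sum in (A.10) lies in $[D^*,2D^*)$. At most one incomplete group remains. It suffices to show that the number of groups, integrated in $y$, is $o(L/D^*)$. If $\tau^-$ and $\tau^+$ are the extreme points of $E_y\cap J$, then
$$\phi(y,\tau^-)-\Phi_y(\tau^+)\ge D^*. \tag{A.11}$$
By (A.7), $\phi\le\Phi_y(\tau^+)+C\log L$ within distance $L^{-1/2}$ of $y$ at all times after $\tau^+$. After normalization, this supplies the intervals $I_t$ of Lemma 4, with $\eta=1/L$ and $B_1=CL$.

*Short groups.* Let $T=|J|\le T_*$, where $T_*$ is a small constant depending on $K$. Rescale $w$ parabolically around $(y,\tau^+)$, with unit of length $e^{\tau^+}\sqrt T$. The conclusion of Lemma 4 with $R=1$, together with the interior gradient estimate, would contradict (A.11). So its first hypothesis fails, and
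$$\gamma\big(|y'-y|\le3\sqrt T,\ |\tau-\tau^+|\le4T\big)\ge cTL^{-1/20}.$$
For fixed $y$ and lengths in $[T,2T)$, these boxes have bounded overlap. By (A.4), the integrated number of such groups is at most $CL^{1/20}T^{-1/2}\sqrt L$. The sum over dyadic $T\ge L^{-4/5}$ is $O(L^{0.95})$.

*Long groups.* Fix a large integer $n$. Let $\chi_0=2\sin^2(\pi y)\mathbf 1_{[1,2]}$ and
$$\chi(y)=\frac1n\sum_{i=n+1}^{2n}2^{-i}\chi_0(2^{-i}y),\qquad K_1=2^{2n+1}\ge K .$$
Then $\chi''\ge-\chi/n$ and $y\chi\le4/n$. Put $\ell(\tau)=\ell(v(\cdot,\tau))$. Call $\tau$ *quiet* if $v(\cdot,\tau)$ has no modulus maximum in $[-K_1,K_1]$.

At a quiet time $|v|\le\ell$ on $[-1,1]$. Moreover, at almost every quiet time
$$\ell'\ge-6\ell/n. \tag{A.12}$$
Indeed, by symmetry let $\ell=\int v\chi$. Lemma 3 gives $\int v_{yy}\chi\ge-2\ell/n$. Also $\int yv_y\chi\ge-4\ell/n$. This is clear if $v$ is nondecreasing or constant on the support of $\chi$. Otherwise $v\ge0$, and if $v$ decreases somewhere on $y>0$, then it decreases on $[-K_1,0]$, so its negative variation on $[0,K_1]$ is at most $v(0)\le\ell$.

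Call $\tau$ *calm* if $\gamma([-3K_1,3K_1]\times[\tau-1,\tau+1])\le L^{-1/10}$. By (A.4), only $O(L^{0.6})$ long groups have a time in $[\tau^-,\tau^++1]$ that is not calm. For any other long group put
$$\tilde\ell(\tau)=\max\Big(1,\sup_{\tau\le\tau'\le\tau^++1}\ell(\tau')\Big).$$
We apply Lemma 4 around $(0,\tau)$, with unit of length $e^\tau/10$ and $R=20K_1$, in two ways.

- For $\tau\in[\tau^+,\tau^++1]$, use the intervals supplied by (A.7). This gives $\log\tilde\ell(\tau^+)\le\Phi_y(\tau^+)+C_n\log^{50}L$.
- For $\tau\in[\tau^-,\tau^+]$, use $\eta=1$ and the bound $|v|\le\ell$ at quiet times. This gives $|v|+|v_y|\le C_n\tilde\ell(\tau)$ on $[-K_1,K_1]$, and hence $|\ell'|\le C_n\tilde\ell$.

Thus $-(\log\tilde\ell)'$ is at most $6/n$ at quiet times and at most $C_n$ at the others. With (A.11) we obtain
$$D^*/2\le6|J|/n+C_n\,\gamma([-K_1,K_1]\times J).$$
Summing over $J$, the number of these groups is at most $(CL/n+C_n\sqrt L)/D^*$. Since $n$ is arbitrary, (A.10) follows.

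**Step 4. Cells with few maxima.** Divide the plane into cells $Q=I\times J_i$ with $|I|=X/\sqrt L$. Let $Q^*$ be the concentric dilate of $Q$ by a large fixed factor, and put
$$\rho=\rho(Q)=\frac{\gamma(Q^*)}{\sqrt L\,|Q|},\qquad\hat\rho=\rho+X^{-1/2}.$$
We claim that, when $\rho$ is less than a small constant,
$$\int_I(D_i(y)-D^*)_+\,dy\le C\hat\rho^{1/3}\sqrt L\,\gamma(Q^*). \tag{A.13}$$

For $p=(y,\tau)\in E$ and $s=e^\tau$, define the temperature
$$u_p(x,t)=e^{-\Phi(p)}\,w\big(sy+sx/\sqrt L,\ s^2/2+s^2t/L\big).$$
For $|x|,|t|\le CX$, the point $(x,t)$ corresponds to $(y',\tau')$ with $\sqrt L(y'-y)=x+o(1)$ and $L(\tau'-\tau)=t+o(1)$. By (A.7),
$$\log|u_p(x,t)|\le C\big(|x|+\max(-t,0)+\log L\big)\qquad(x\in\mathbb R,\ |t|\le X^{3/2}). \tag{A.14}$$

Say that $\mathcal P(B,T)$ holds if $|u_p|\le\exp(B+x^2/T)$ for all $x$ and all $|t|\le T$. Let $R$ be a large absolute constant, and let $X\le T\le CX$, $2\le B\le CT$ and $\log L\le N\le T$. Suppose that $\mathcal P(B,T)$ holds, and that at some time $t_1\in[-3T/R,-2T/R]$ there are fewer than $N$ sign changes in $|x|\le\sqrt{BT}$. Then
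$$\mathcal P\big(CN\log(2T/N),\,T/R\big)\ \text{ holds}. \tag{A.15}$$

This is trivial if $N>B$. Otherwise apply Lemma 2 from time $t_1$, with bound $e^{2B}$, unit of length $d=\sqrt{BT}/20$, time step $T/800$ and $\eta=N/T$. At time $t_1+T/800\ge0$, (A.14) gives $\log|u_p|\le CN$ on $[0,\eta d]$. We obtain
$$\log|u_p(x,t_1)|\le CN\log(2T/N)+C_2x^2/T$$
for $|x|\le d$, with $C_2$ absolute. For $|x|\ge d$ the same bound follows from $\mathcal P(B,T)$. Convolving with the heat kernel gives (A.15) if $R$ is large compared with $C_2$.

Now let $y\in I$, let $\tau^\pm$ be the extreme points of $E_y\cap J_i$, and take $p=(y,\tau^+)$. By (A.14), $\mathcal P(CX,2R^2X)$ holds. Choosing $t_1$ by averaging, we may apply (A.15) with $N=\lceil C\hat\rho X\rceil$. This gives $\mathcal P(B',2RX)$, where $B'=C\hat\rho X\log(2/\hat\rho)$.

Apply (A.15) once more, now in the narrower window of half-width $W=\sqrt{2RB'X}$. We may take $N=\lceil CN'(y)+\rho^2X+\log L\rceil$, where
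$$N'(y)=\frac LX\,\gamma\big(Q^*\cap\{\sqrt L\,|y'-y|\le2W\}\big).$$
Since $N\ge c\hat\rho^2X$, the resulting bound on $|t|\le2X$ and the interior gradient estimate give
$$D_i(y)\le\phi(y,\tau^-)-\Phi(p)\le C\log^2L+C\big(N'(y)+\rho^2X\big)\log(2/\hat\rho).$$
Finally $\sqrt L\int_IN'(y)\,dy\le4W\rho X$, and $W\le CX(\hat\rho\log(2/\hat\rho))^{1/2}$. Integrating in $y$ and using $\rho X^2=L\gamma(Q^*)$ gives (A.13).

**Step 5. The sharp bound in a cell.** We claim that, uniformly over the open cells,
$$\frac1\pi\int_{E\cap Q}\sqrt{|\Phi_y'|}\,dy\,d\tau\le\gamma(Q)+o(\sqrt L\,|Q|). \tag{A.16}$$

Suppose that this fails along a sequence of cells, and map each cell affinely onto the unit square. Let $e_L$ be the image of $\mathbf 1_E\sqrt{|\Phi_y'|/L}$, and $\gamma_L$ the image of $\gamma/(\sqrt L|Q|)$. Then $e_L\le\sqrt A$, so the masses of the $\gamma_L$ on the square are bounded. In the new coordinates put
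$$\Psi_L(q)=\inf_{p\in E\cap\bar Q}\big(\Phi(p)/X+C|q-p|\big).$$
By (A.7), $\phi/X\le\Psi_L+o(1)$ on compact sets. On $E\cap\bar Q$ we also have $\Psi_L\le\phi/X=\Phi/X$.

Along a subsequence, $e_L\to e$ weakly, $\gamma_L\to\gamma_\infty$ vaguely in the open square, and $\Psi_L$ minus a constant converges locally uniformly to a Lipschitz function $\Psi$. To reach a contradiction it suffices to prove that $\gamma_\infty\ge e/\pi$.

Let $q$ be a Lebesgue point of $e$ with $e(q)>0$, at which $\gamma_\infty$ has a density and $\Psi$ has a gradient $(\mu,-\lambda)$. Almost every point with $e>0$ is of this kind. Consider a square of side $\varrho$ centred at $q$. On each segment of this square in the $\tau$-direction, $\int e_L^2$ is at most the decrease of $\Phi/X$ between the extreme points of $E$. This is at most $\lambda_+\varrho+o(\varrho)$, up to a term that vanishes as $L\to\infty$. By the Cauchy–Schwarz inequality, $e(q)^2\le\lambda$.

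Since $e(q)>0$, there are points $p_L\in E$ tending to $q$. Let $\varrho=\varrho_L\to0$ sufficiently slowly. Then the temperatures $u_{p_L}$ satisfy the hypotheses of Lemma 5, with $\varrho X$ in place of $X$. The first hypothesis is (A.14), the second follows from $\phi/X\le\Psi_L+o(1)$ and the differentiability of $\Psi$, and the third holds because $p_L\in E$.

Therefore the mean density of $\gamma_L$ on the closed rectangle $q+\varrho\,([-1,1]\times[-1/\kappa,-1/2\kappa])$ is at least $\sqrt\lambda/\pi-C/\kappa-o(1)$. As $\varrho$ decreases slowly, the same holds for $\gamma_\infty$. Letting $\kappa\to\infty$, the density of $\gamma_\infty$ at $q$ is at least $\sqrt\lambda/\pi\ge e(q)/\pi$. This proves (A.16).

**Step 6. Conclusion.** Multiply (A.9) by $\theta(y)/\pi$ and integrate over $|y|\le K$. Fix a small $\rho_0>0$.

By (A.4), the cells with $\rho(Q)>\rho_0$ have total area $O(1/\rho_0)$. By (A.16) they contribute at most $G_\epsilon(0)+o(\sqrt L)$.

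On the other cells we use the second term of the minimum in (A.9). By (A.10), (A.13) and (A.4) they contribute at most $(C\rho_0^{1/3}+o(1))\sqrt L$. Letting $\rho_0\to0$,
$$\liminf\frac{G_\epsilon(0)}{\sqrt L}\ge\frac{c_1}{\pi}\int_{-K}^K\theta(y)\,dy .$$
Now let $A,K\to\infty$, $\delta\to0$ and $\omega\to\pi/4$. The right side tends to
$$\frac{\sqrt{2\pi}}{\pi}\sqrt{\frac\pi2}\,(\sqrt b-\sqrt a)=\sqrt b-\sqrt a .\qquad∎$$

### A.3. Proof of Proposition 3.2

**Step 1. A nearly extremal profile.** Let $\delta>0$. We construct $q>0$ and a real rational function $\beta$ with three properties: $|\beta|\le1$ on $\operatorname{Re}t\ge0$, $\beta>0$ on $(0,\infty)$, and $\beta(0)=\beta(\infty)=0$. The function $V(\tau)=-q\log\beta(e^{2\tau}/2)$ will satisfy
$$\min V\le a+\delta,\qquad\int_{V\le b}\sqrt{V'_+}\,d\tau\le\sqrt{\pi/2}\,(\sqrt b-\sqrt a)+\delta. \tag{A.17}$$

Take $a'>a$ and $b'>b$ close to $a$ and $b$. In $0<\sigma<\pi/4$, let $U$ be the harmonic function that vanishes on the top and satisfies
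$$U_\tau-iU_\sigma=F(\zeta)=\frac{4ib'}{\pi}\Big(\frac{e^{4\zeta}-(a'/b')^2}{e^{4\zeta}-1}\Big)^{1/2}.$$
The function $F$ takes values in the first quadrant. On $\mathbb R$ it is real on a bounded interval and purely imaginary elsewhere. Thus $U$ increases from $a'$ to $b'$ on $\mathbb R$, and $H=\sqrt{U'}$ there, in the notation of Lemma 1. By (A.1),
$$\int\sqrt{U'}\,d\tau=\sqrt{\pi/2}\,(\sqrt{b'}-\sqrt{a'}).$$

The even extension of $U$ is the Green potential of $\pi^{-1}\operatorname{Im}F\,d\tau$. By the symmetry of the Green function, $U^\sigma(\tau)=U(\tau+i\sigma)$ is the potential of the same measure moved to height $\sigma$. Since $(U^\sigma)'=P_\sigma*U'$, for small $\sigma$ the integral $\int\sqrt{(U^\sigma)'}$ is close to $\int\sqrt{U'}$, and $U^\sigma(+\infty)>b$.

Put $t=e^{2\tau}/2$ and $Y=-\log(2t/(1+t)^2)>0$. Let $\delta'$ be a small positive rational number. On the compact set $\{\delta'Y\le b\}$, approximate $U^\sigma$ in $C^1$ by a finite sum of Green functions with positive rational weights and poles at height $\sigma$. Let $V$ be this sum plus $\delta'Y$.

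Outside that compact set $V>b$. The function $Y$ increases only for $t>1$, and $\{V\le b,\ t>1\}$ is bounded independently of $\delta'$. So (A.17) holds when the approximations are close enough. For $t>0$, the Green function with pole $t_0$ is
$$-\frac12\log\frac{(t-t_0)(t-\bar t_0)}{(t+t_0)(t+\bar t_0)},$$
so $V$ has the required form.

**Step 2. The signal.** For a large integer $n$ put $L=n/q$, so that $\beta^n=e^{-LV}$. Write $\beta(t)^n=\int_0^\infty e^{-\lambda t}\Pi_n(\lambda)\,d\lambda$, and define
$$f_n(x)=\int_0^\infty\lambda^{-r/2}\cos(\sqrt\lambda\,x-r\pi/2)\,\Pi_n(\lambda)\,d\lambda .$$
The heat flow $u_n$ of $f_n^{(r)}$ is even, and
$$u_n(z,t)=\sum_{m\ge0}\frac{z^{2m}}{(2m)!}\,\partial_t^m\beta^n(t). \tag{A.18}$$
Fourier inversion on the imaginary axis, where $|\beta|\le\min(1,C/|t|)$, gives $|\lambda^i\Pi_n^{(k)}|\le C_{i,k}n^i$ for large $n$. Also $\Pi_n=0$ for $\lambda<0$. Hence, with $C_1$ depending only on $r$, for large $n$
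$$|f_n(x)|+|f_n^{(r)}(x)|\le\frac{n^{C_1}}{(1+|x|)^{r+1}},\qquad|u_n(x,t)|\le\frac{n^{C_1}}{(1+t)^{r+1}}. \tag{A.19}$$

Take profiles $\beta_j,q_j,V_j$ with $\delta_j\to0$, and rapidly increasing integers $n_j\ge2^j$ to be chosen below. Put $L_j=n_j/q_j$ and $s_j=e^{-L_j}$. Let $f_0$ be $x^r\operatorname{sign}(x)/r!$ times a smooth even cutoff equal to $1$ near $0$, and set
$$f(x)=f_0(x)+\sum_jn_j^{-C_1-1}s_j^h\,f_{n_j}(x/s_j).$$

By (A.19), $f\in L^2$ and Assumption 3.1 holds on all of $\mathbb R$. At $x=0$ the term $f_0$ contributes nothing to $w$, and all other terms are positive. The $j$-th reaches $n_j^{-C_1-1}e^{(b-a-\delta_j)L_j}$ at a scale $s_j^{1+o(1)}$, so Assumption 3.2 holds.

If $h=\alpha>0$, then (A.19) also shows that $f$ is $C^r$ away from $0$, with $|f^{(r)}(x)|\le C|x|^{\alpha-r}$. Its regularity at $0$ is $\alpha$ by the facts recalled in Section 2.1.

It remains to bound $G_\epsilon(0)$ from above. We count all real zeros of $v_y$.

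**Step 3. Scales away from the $s_j$.** Let $v^{[j]}$ be the contribution of the $j$-th term to $v$, and put $\tau'=\tau+L_j$. Apply Cauchy's estimate in (A.18) on the circle of radius $t/2$. Since $\beta_j$ vanishes at $0$ and $\infty$, there is a $\tau_j\ge1$, independent of $n_j$, such that $V_j>b$ for $|\tau'|\ge\tau_j$ and
$$|v_y^{[j]}(y,\tau)|\le C\exp\big(C_2|y|^2-n_j|\tau'|/2\big)\qquad(y\in\mathbb C,\ |\tau'|\ge\tau_j).$$
Here $C$ and $C_2$ are absolute. Call $\{|\tau+L_j|\le\tau_j\}$ the $j$-th window. The windows are disjoint if the $n_j$ increase fast enough.

Let $\mathcal R=v-v^{[j]}$ in the $j$-th window, and $\mathcal R=v$ outside the windows. Fix $k>10C_2+5$, enlarging $C_2$ if needed to cover the term $f_0$. If the $n_j$ are large enough, then as $\tau\to-\infty$
$$\mathcal R_y(y,\tau)=\sqrt{2/\pi}\,\theta(y)+O\big(|\tau|^{-k}e^{C_2|y|^2}\big)\qquad(y\in\mathbb C), \tag{A.20}$$
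with a constant that does not depend on their choice. The main term comes from $f_0$.

Outside the windows, $v_y$ therefore has no real zero with $y^2\le10\log|\tau|$. By Jensen's formula it has $O(1+R^2)$ zeros in $|y|\le R$. The sum of $\theta$ over its real zeros is $O(\tau^{-2})$. Jensen's formula also bounds this sum on compact ranges of $\tau$. So these scales contribute $O(1)$ to $G_\epsilon(0)$.

**Step 4. Scales in a window.** We drop the index $j$, let $n\to\infty$, and evaluate $V$ at $\tau'$. All estimates are uniform over remainders satisfying (A.20).

In the window, $|\partial_t^m\beta^n|\le\beta^n(C(n+m))^m$ by Cauchy's estimate. Hence (A.18) gives
$$\log|v_y|\le L(b-V)_++C\big(\sqrt L\,|y|+|y|^2+\log L\big).$$
Moreover $v_y(0,\tau)\ge1/2$ and $v_{yy}(0,\tau)=-LV'n^{-C_1-1}e^{L(b-V)}+O(1)$. By Jensen's formula, for $R\ge1$ the number of zeros in $|y|\le R$ is at most
$$C\big(\sqrt L\,R+R^2+\log^+(1/|V'|)\big). \tag{A.21}$$
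The last term is integrable over the window. If $V>b$, then $v_y\to\sqrt{2/\pi}\,\theta$ locally uniformly, so eventually there are no zeros in any given disc.

Now fix $\tau'$ with $V<b$ and $V'\ne0$. Put $\kappa_n=\partial_t\log\beta^n$, which is of order $n$, and expand
$$\beta^n(t+\zeta)=\beta^n(t)\,e^{\kappa_n\zeta}\sum_id_i\zeta^i/i! .$$
The last sum is bounded by $e^{Cn|\zeta|^2}$ for small $\zeta$. So $d_0=1$ and $|d_i|\le(C\sqrt{i(n+i)})^i$. Rearranging (A.18),
$$u_n(z,t)=\beta^n(t)\sum_i\frac{d_i}{i!}\,\partial_\kappa^i\cosh(z\sqrt\kappa)\Big|_{\kappa=\kappa_n}.$$

Estimate the $i$-th derivative on the circle of radius $2C\sqrt{i(n+i)}$. The terms with $i>n^{3/4}$ sum to $o(1)$, locally uniformly in $z$. For the other terms, $|\sqrt\kappa-\sqrt{\kappa_n}|\le C\sqrt i$ on that circle. Splitting $\cosh$ into exponentials, and noting that $\kappa_nz^2=-LV'y^2$ for $z=ye^{\tau'}$, we get
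$$u_n=\tfrac12\beta^n\big(e^{y\sqrt{-LV'}}A_n^+(y)+e^{-y\sqrt{-LV'}}A_n^-(y)+o(1)\big).$$
Here the $A_n^\pm$ are entire, locally bounded uniformly in $n$, and equal to $1$ at $0$. Their subsequential limits are therefore not identically zero. It follows that
$$L^{-1/2}\big(\log|v_y|-L(b-V)\big)\longrightarrow\big|\operatorname{Re}(y\sqrt{-V'})\big|\qquad\text{in }L^1_{\rm loc}(\mathbb C).$$

Taking Laplacians, the counting measure of the zeros of $v_y$, divided by $\sqrt L$, converges to a measure whose restriction to $\mathbb R$ is $\pi^{-1}\sqrt{V'_+}\,dy$. The bound (A.21) controls the tails in $y$ and allows us to apply Fatou's lemma in $\tau'$. The window thus contributes at most
$$\Big(\sqrt{2/\pi}\int_{V\le b}\sqrt{V'_+}\,d\tau'+o(1)\Big)\sqrt L .$$

By (A.17), we can choose $n_j$ so that the $j$-th window contributes at most $(\sqrt b-\sqrt a+2\delta_j)\sqrt{L_j}$, and also so that $L_j\ge j^4L_{j-1}+j\tau_j$. Summing over the windows that meet $[\log\epsilon,0]$ gives
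$$\limsup_{\epsilon\to0}\frac{G_\epsilon(0)}{\sqrt{\log(1/\epsilon)}}\le\sqrt b-\sqrt a .$$
Proposition 3.1 gives the reverse inequality. ∎
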